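# Near-best total degree and hyperbolic cross approximation for product measures from $(1+\eta)N$ samples at almost linear cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider an $N$-dimensional total degree or hyperbolic cross space in $d$ variables, possibly anisotropic, and a product probability measure. For every $c>1$ and $\epsilon>0$ we give a randomized algorithm that uses at most $cN$ function values and $O(dN^{1+\epsilon}\log(1/\delta))$ operations in exact arithmetic, including the selection of the points. Outside an event of probability $O(1/N)$, its mean square error for a given $f$ is at most a constant times the best possible, plus $\delta^2\|f\|^2$. The constants depend only on $c$ and $\epsilon$. The measure may be a tensor Gauss rule, and then all samples are Gauss points. For total degree spaces of large degree in fixed dimension, we also select $cN$ Gauss points deterministically, so that the least squares problem with the original Gauss weights has a condition number bounded independently of the degree and the measure.

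**Key words.** Least squares, Gauss quadrature, polynomial chaos, linear oversampling, fast algorithms

## 1. Introduction

A non-intrusive polynomial chaos method approximates a function $f$ in a polynomial space of dimension $N$ from $M$ values of $f$. In practice one would like $M=cN$ with $c$ at most two. Zhou, Narayan and Xiu [22] proposed to draw the points uniformly from a tensor Gauss grid and to keep the Gauss weights. Their stability condition is $M/\log M\gtrsim N$, with a factor that grows exponentially in the dimension and, for several measures, with the degree. In their experiments the condition number grows with the degree when $M=cN$.

The number of samples needed is now well understood. Sampling from the Christoffel density requires $M\sim N\log N$ [9, 13]. The logarithm can be removed [7, 10], and barrier methods derived from [4] reach every rate $c>1$ [3, 8]. These general methods treat the design matrix as a dense array and cost at least of order $N^2$ operations. So does the selection of Gauss points by pivoted QR [17].

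Several papers exploit structure to lower the cost. Malik et al. [16] sample quickly from the Christoffel density of a lower set, which leaves an unstructured least squares problem. Fahrbach, Fu and Ghadiri [12] solve sampled problems for full Kronecker products in subquadratic time, with exponent $1.626$ in the best case. Bartel et al. [2] subsample a quadrature that has a fast transform. They pay for the transform on the whole quadrature, whose size is about $N^2$ in their lattice examples, and for a barrier step that removes the logarithm.

We show that any rate $c>1$ is compatible with almost linear cost.

* For weighted total degree and hyperbolic cross spaces and any product measure, $cN$ samples and $O(dN^{1+\epsilon})$ operations per digit of accuracy give a near-best approximation in mean square, outside an event of probability $O(1/N)$ (Theorem 3.1). The constants do not depend on the dimension, the degree or the measure. For comparison, $N$ samples are needed to determine a polynomial, and listing $N$ points takes $dN$ numbers.
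* For total degree spaces of large degree in fixed dimension, a deterministic set of $cN$ Gauss points makes the weighted problem of [22] uniformly well conditioned (Theorem 4.1). It is found by univariate computations only.

The first result rests on a covering of the index set by products of small sets, and on a subsampling procedure with rate close to one that uses only matrix-vector products. We borrow random coloring from [1], Monte Carlo correction of residuals from [21, 14], and row norm estimation by random projection from [19]. Adaptive sampling in batches is used for graph sparsification in [15]. The second result combines a variant of the barrier argument for restricted invertibility [19] with Smolyak's formula [18].

## 2. Problem setup

### 2.1. Polynomial spaces

Let $\Lambda\subset\mathbb N_0^d$ be a finite lower set, so that $\beta\le\alpha\in\Lambda$ implies $\beta\in\Lambda$. Put $N=|\Lambda|$, $n_i=\max_{\alpha\in\Lambda}\alpha_i$ and $V=\operatorname{span}\{x^\alpha:\alpha\in\Lambda\}$. Then $\sum_i n_i<N$, and $\prod_i(\alpha_i+1)\le N$ for $\alpha\in\Lambda$. For a set $I$ of variables, $\Lambda_I$ denotes the members of $\Lambda$ supported in $I$.

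We call $\Lambda$ *additive* if
$$\Lambda=\Big\{\alpha:\ \sum_i\ell_i(\alpha_i)\le1\Big\},$$
where each $\ell_i:\mathbb N_0\to[0,\infty]$ is nondecreasing and $\ell_i(0)=0$. The sum is the *cost* of $\alpha$. Examples, with $a_i>0$, are weighted total degree sets ($\ell_i(k)=a_ik$), weighted hyperbolic crosses ($\ell_i(k)=a_i\log(1+k)$), and boxes ($\ell_i(k)\in\{0,\infty\}$).

### 2.2. Polynomial chaos and Gauss points

Let $\rho=\rho^1\otimes\dots\otimes\rho^d$, where $\rho^i$ is a probability measure on $\mathbb R$ that has orthonormal polynomials $\varphi^i_0,\dots,\varphi^i_{n_i}$. Its support may be unbounded or finite. The products $\psi_\alpha=\prod_i\varphi^i_{\alpha_i}$ form an orthonormal basis of $V$, through which we identify $V$ with $\mathbb R^N$. We write $\|f\|$ for the $L^2(\rho)$ norm and $P$ for the orthogonal projector onto $V$. For vectors and matrices, $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_F$ is the Frobenius norm.

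Replacing each $\rho^i$ by its Gauss rule with $n+1$ nodes, $n=\max_i n_i$, changes neither the basis nor the norm on $V$. For this discrete measure, $Pf$ solves the weighted least squares problem on the whole Gauss grid.

### 2.3. Cost model and tools

We count exact real operations, comparisons, and uniform or Gaussian random draws. The list $\Lambda$, its costs and the recurrence coefficients are given. A draw from a univariate measure $(\varphi^i_k)^2d\rho^i$ also counts as one operation. This last convention is not needed for the Gauss rules above, if their nodes and weights are given.

We use three standard facts.

**(F1)** A linear algorithm for multiplying by a matrix yields one for its transpose. The cost is the same, up to a constant factor and the dimensions of the matrix [6].

**(F2)** The sums $\sum_{l<k}a_l\varphi^i_l$ and $\sum_{l<k}a_l(\varphi^i_l)^2$ can be evaluated at $m$ points in $O((k+m)\log^3(k+m))$ operations. Indeed, $(\varphi_l^i,\varphi_{l-1}^i)$ and its tensor square obey recurrences with polynomial matrices of bounded degree. Divide and conquer gives the monomial coefficients, and fast multipoint evaluation applies [5, 6, 11].

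**(F3)** Let $\mathbf X_k$ be independent positive semidefinite $r\times r$ matrices with $\|\mathbf X_k\|\le a$ and $\|\mathbb E\sum_k\mathbf X_k\|\le1$. Then $\Pr\{\|\sum_k\mathbf X_k\|\ge t\}\le r(e/t)^{t/a}$ for $t\ge e$ [20].

## 3. Method of random product quadratures

**Theorem 3.1.** *Let $c>1$ and $\epsilon>0$, let $\rho$ be as in Section 2.2, and assume one of the following.*

* *(a) $\Lambda$ is a weighted total degree set, a weighted hyperbolic cross or a box, and $\Delta=d$.*
* *(b) $\Lambda$ is any additive set, and $\Delta=\sum_i(n_i+1)$.*
* *(c) $\Lambda$ is any lower set, $d$ is fixed, and $\Delta=d$.*

*There is a randomized algorithm that selects at most $cN$ points in $C\Delta N^{1+\epsilon}$ operations, without access to $f$. Given $0<\delta\le1/2$ and the values of $f$ at these points, it computes $R_\delta f\in V$, linear in $f$, in $C\Delta N^{1+\epsilon}\log(1/\delta)$ operations. There is an event $\Omega$, not depending on $f$ or $\delta$, with $\Pr(\Omega)\ge1-C/N$ and*
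$$\mathbb E\big[\mathbf 1_\Omega\|f-R_\delta f\|^2\big]\le C\|f-Pf\|^2+\delta^2\|f\|^2\qquad\text{for every }f\in L^2(\rho).\tag{3.1}$$
*The constant $C$ depends only on $c$ and $\epsilon$, and in case (c) also on $d$.*

Fix an integer $s\ge2$, to be chosen from $\epsilon$, and put $\kappa=N^{1/s}$. Constants $C$ may depend on $c$ and $s$, and on $d$ in case (c). We may assume that $N$ exceeds such a constant, since otherwise $\Omega=\emptyset$ is allowed. Then all factors $C(\log N)^C$ and $\exp(C(\log\log N)^2)$ that occur below are at most $\kappa$.

A computation is *fast* if it takes $\kappa^{O(1)}\Delta N$ operations, where the exponent is an absolute constant. A matrix is fast if products with it and its transpose are fast. An event is *negligible* if its probability is $O(N^{-r})$ for every $r$. For $X\ge0$, we write $\mathbb E_*X$ for the expectation of $X$ times the indicator that none of the exceptional events met so far has occurred.

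### 3.1. Covering the index set by products

In case (a), call an entry $\alpha_i$ *large* if $\alpha_i+1>\kappa$. In the other cases no entry is called large. Let $\Lambda^T$ be the class of indices whose large entries are exactly those in $T$. A nonempty class has $|T|<s$.

**Lemma 3.2.** *There are at most $C(\log N)^s$ nonempty classes, and $\sum_T|\Lambda^T|^{1/2}\le CN^{1/2}$.*

*Proof.* Only case (a) needs an argument. Consider first a total degree set or a box. If $s+1$ variables had $n_i+1>\kappa$, then $\Lambda$ would contain a box with at least $(\kappa/(s+1))^{s+1}>N$ elements. So at most $s$ variables have large entries, and there are at most $2^s$ classes.

For a hyperbolic cross, order the variables so that $a_1\le\dots\le a_d$. Write $u_l=\alpha_l+1$, $H_i=\{\alpha\in\Lambda:u_i>\kappa\}$ and $t_0=\lfloor\log_2\kappa\rfloor$. Suppose $H_i\ne\emptyset$. Then $\Lambda$ contains every zero-one vector with $t_0$ ones among its first $i$ entries and zeros elsewhere. Hence $\binom{i}{t_0}\le N$, which gives $i\le C\log N$ and the first assertion.

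Put $k=2s+4$. We claim that $|H_i|\le Ci^{-k}N$, and may assume $i>4k$. Let $\tau=\lceil2\log_2N/(i-1)\rceil$, so that $\tau+1\le C(\log N)/i$. Since $\prod_l u_l\le N$, every index has $u_l\le2^\tau$ for at least half of the $l<i$. By averaging, there are a set $J$ of $k$ variables $l<i$ and a subset $H'\subset H_i$ with $|H'|\ge4^{-k}|H_i|$, on which $u_l\le2^\tau$ for all $l\in J$.

Let $t=(t_l)_{l\in J}$ consist of multiples of $\tau+1$ in $[0,t_0/(2k)]$. There are at least $(i/C)^k$ such vectors, and each has $|t|_1+k\le t_0$. To a member of $H'$ and a vector $t$, associate the $2^{|t|_1}$ integer vectors $u'$ with
$$2^{t_l}u_l\le u_l'<2^{t_l}(u_l+1)\quad(l\in J),\qquad u_i'=\lfloor2^{-|t|_1-k}u_i\rfloor\ge1,$$
and the other entries unchanged. They represent members of $\Lambda$, because $u_l'\le2^{t_l+1}u_l$ and $a_l\le a_i$.

Since $2^{t_l}\le u_l'<2^{t_l+\tau+1}$, the vector $u'$ determines $t$ and every $u_l$ with $l\ne i$. It leaves at most $2^{|t|_1+k}$ values for $u_i$. Therefore $N\ge(i/C)^k2^{-k}|H'|$, which proves the claim.

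At most $i^s$ classes have $\max T=i$, and each lies in $H_i$. The sum in the lemma is thus at most $N^{1/2}(1+C\sum_i i^{-2})$. ∎

Now partition the variables into blocks $I_1,\dots,I_b$. In case (c) all blocks will be single variables. A *list* is a nonempty subset of some $\Lambda_{I_j}$, sorted by cost with ties broken by degree. In case (c) it is sorted by degree. Its *levels* are its initial segments of lengths $\lfloor\kappa^{r/b}\rfloor$, $0\le r\le sb$, cut off at the end of the list.

**Lemma 3.3.** *Given lists $\mathcal C_1,\dots,\mathcal C_b$, every $\alpha\in\Lambda\cap\prod_j\mathcal C_j$ lies in a product of levels with at most $\kappa N$ elements.*

*Proof.* Let $r_j$ be the position of $\alpha_{I_j}$ in $\mathcal C_j$. Each member of the product of the initial segments of lengths $r_j$ costs no more than $\alpha$, or in case (c) is bounded by $\alpha$. This product lies in $\Lambda$, so $\prod_jr_j\le N$. Rounding each segment up to a level enlarges it by at most $\kappa^{1/b}$. ∎

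**Lemma 3.4.** *Let $L=\lceil\kappa^2\rceil$. Outside a negligible event, a fast algorithm finds a family $\mathcal A$ of products $A=A_1\times\dots\times A_b$, with $A_j\subset\Lambda_{I_j}$, and subsets $\Gamma_A\subset A$, as follows.*

1. *Each $A$ has its own partition into $b\le C$ blocks, and $|A|\le\kappa N$.*
2. *For each block, either $|A_j|\le\kappa^2\Delta$, or $I_j$ is one variable and $A_j$ is an initial segment of $\mathbb N_0$.*
3. *Each $A$ is assigned to a class $\Lambda^T\supset\Gamma_A$, with at most $CL$ products per class.*
4. *Each $\alpha\in\Lambda$ lies in $L_\alpha\ge L/4$ of the sets $\Gamma_A$.*

*Proof.* In case (c), apply Lemma 3.3 to the full univariate lists, take $\Gamma_A=A\cap\Lambda$, and repeat each product $L$ times.

Otherwise call an index *cheap* if its cost is at most $1/s$. Scan the variables in order. Add each to the current group, provided that the enlarged group supports at most $\kappa$ cheap indices. If it does not, set this variable aside as a separator and start a new, empty group. There are fewer than $s$ separators. Indeed, $s$ separators would give $s$ disjoint sets of variables, each supporting more than $\kappa$ cheap indices. Their sums would be more than $\kappa^s=N$ members of $\Lambda$.

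Fix a class $\Lambda^T$, and color the variables independently and uniformly with $2s^2$ colors. Each separator and each variable of $T$ forms its own block, with the full list. The other variables are divided into blocks by group and color. The list of such a block consists of the members of $\Lambda_{I_j}$ that have no large entry and become cheap when a suitable entry is set to zero. It has at most $\kappa^2\Delta$ members.

Fix $\alpha\in\Lambda^T$ and put $x_i=\ell_i(\alpha_i)$. Two variables share a block with probability at most $1/(2s^2)$, and $\sum_i x_i\le1$. Hence
$$\mathbb E\sum_j\Big(\sum_{i\in I_j}x_i-\max_{i\in I_j}x_i\Big)^2\le\mathbb E\sum_j\sum_{\substack{i,i'\in I_j\\ i\ne i'}}x_ix_{i'}\le\frac1{2s^2}.$$
With probability at least $1/2$, all the differences are at most $1/s$. Then $\alpha$ lies in the product of the lists.

Use $L$ independent colorings for each class. For each coloring, take all products of levels with at most $\kappa N$ elements. By Lemma 3.3, every member of the class that lies in the product of the lists can be assigned to one of them. These assignments define the sets $\Gamma_A$. By Hoeffding's inequality, property 4 fails with probability at most $Ne^{-L/8}$. The work consists of $\kappa^{O(1)}$ scans and sorts of $\Lambda$. ∎

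### 3.2. Random product quadratures

The next result provides a quadrature that has too many nodes but admits fast transforms. The matrix $\mathbf W$ serves as an approximate projector onto the vectors of values of polynomials.

**Proposition 3.5.** *Outside a negligible event, a fast algorithm produces $K$ nodes $z$, counted with multiplicity, with $N\le K\le\kappa^4N$, together with weights $w_z>0$ and fast matrices $\mathbf B\in\mathbb R^{K\times N}$ and $\mathbf W\in\mathbb R^{K\times K}$. Put $y(g)=(\sqrt{w_z}\,g(z))_z$. The map $y$ is fast on $V$, and $0\preceq\mathbf W\preceq\mathbf I$. For every $g\in L^2(\rho)$ and $v\in V$,*
$$\mathbb E_*\|y(g)\|^2\le C\|g\|^2,\qquad\mathbb E_*\|\mathbf B\|_F^2\le CN,\tag{3.2}$$
$$\mathbb E_*\|\mathbf B^\top y(g)-Pg\|^2\le\kappa^{-1}\|g\|^2,\tag{3.3}$$
$$\operatorname{tr}\mathbf W\le N+CN/\kappa,\qquad\mathbb E_*\|(\mathbf I-\mathbf W)y(v)\|^2\le C\kappa^{-1}\|v\|^2.\tag{3.4}$$

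*Proof. Nodes and weights.* Condition on the family $\mathcal A$ of Lemma 3.4, and note that $|\mathcal A|\le C(\log N)^sL\le\kappa^3$. For $A\in\mathcal A$ and a block $I_j$, let $\mathcal S_j$ consist of $A_j$ and the levels of the full list $\Lambda_{I_j}$. Define the probability density
$$\sigma_j=\frac1{|\mathcal S_j|}\sum_{\Sigma\in\mathcal S_j}\frac1{|\Sigma|}\sum_{\beta\in\Sigma}\psi_\beta^2 .$$
It is positive because $\{0\}$ is a level. Draw $m_j=|A_j|$ independent points in the variables $I_j$ from $\sigma_j\,d\rho$, and give them the weights $1/(m_j\sigma_j)$. This defines an unbiased rule $Q_j$. All draws are independent, so $Q_A=\bigotimes_jQ_j$ is also unbiased.

Take the nodes of all the rules $Q_A$. For $A$ of class $T$, multiply the weights by $\omega_A=L^{-1}(|\Lambda^T|/N)^{1/2}$. Lemma 3.2 gives $\sum_A\omega_A\le C$, and hence the first part of (3.2).

*The estimator.* Define $\mathbf B$ by
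$$(\mathbf B^\top y(g))_\alpha=\frac1{L_\alpha}\sum_{A:\,\alpha\in\Gamma_A}Q_A(g\psi_\alpha).$$
Then, again by Lemma 3.2,
$$\mathbb E\|\mathbf B\|_F^2=\sum_A\sum_{\alpha\in\Gamma_A}\frac1{\omega_AL_\alpha^2}\le4N^{1/2}\sum_T|\Lambda^T|^{1/2}\le CN.$$
For a function $g$ of one block, Bessel's inequality and the variance of a sample mean give
$$\mathbb E\sum_{\beta\in A_j}Q_j(g\psi_\beta)^2\le\|g\|^2+\frac1{m_j}\int g^2\,\frac{\sum_{\beta\in A_j}\psi_\beta^2}{\sigma_j}\,d\rho\le(1+|\mathcal S_j|)\|g\|^2.$$
Applying this to one block at a time yields $\mathbb E\sum_{\alpha\in A}Q_A(g\psi_\alpha)^2\le C\|g\|^2$. The rules $Q_A$ are independent, so $\mathbf B^\top y(g)$ has mean $Pg$ and total variance at most $C|\mathcal A|L^{-2}\|g\|^2$. This proves (3.3).

*The matrix $\mathbf W$.* For $\Sigma\in\mathcal S_j$, let $\mathbf D_{j,\Sigma}$ be the $m_j\times|\Sigma|$ matrix with entries $\psi_\beta(z)/\sqrt{m_j\sigma_j(z)}$. Its Gram matrix has mean $\mathbf I$, and its squared row norms are at most $C|\Sigma|/m_j$. By (F3), outside a negligible event all these matrices satisfy
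$$\|\mathbf D_{j,\Sigma}\|^2\le(\log N)^2\max(1,|\Sigma|/m_j).\tag{3.5}$$

For each $A$, apply Lemma 3.3 to the full lists. It splits $\Lambda$ into at most $C$ disjoint pieces $\Pi$, each inside a product of levels $\Sigma_1\times\dots\times\Sigma_b$ of size at most $\kappa N$. Let $v_\Pi$ be the coefficients of $v$ on $\Pi$, padded with zeros. Their weighted values on the nodes of $Q_A$ are $\mathbf D_{A,\Pi}v_\Pi$, where $\mathbf D_{A,\Pi}=\bigotimes_j\mathbf D_{j,\Sigma_j}$.

Call $\Pi$ *thin* if $\prod_j\min(m_j,|\Sigma_j|)<\kappa^{-4}N$. If $\Pi$ is not thin, (3.5) gives $\|\mathbf D_{A,\Pi}\|^2\le(\log N)^{2b}\kappa^5$.

If $\Pi$ is thin, write $\mathbf D_{A,\Pi}=\mathbf F_{A,\Pi}\mathbf X_{A,\Pi}$. Here $\mathbf F_{A,\Pi}$ keeps the Kronecker factors with $|\Sigma_j|\le m_j$, the matrix $\mathbf X_{A,\Pi}$ keeps the others, and missing factors are identities. Then $\mathbf F_{A,\Pi}$ has fewer than $\kappa^{-4}N$ columns and norm at most $(\log N)^b$. Moreover, $\mathbb E\|\mathbf X_{A,\Pi}v_\Pi\|^2=\|v_\Pi\|^2$.

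Let $\mathbf F$ map $(v,(x_{A,\Pi}))$ to the vector whose part on the nodes of $Q_A$ is
$$\sqrt{\omega_A}\sum_{\Pi\text{ not thin}}\mathbf D_{A,\Pi}v_\Pi+\sum_{\Pi\text{ thin}}\mathbf F_{A,\Pi}x_{A,\Pi}.$$
This matrix has at most $N+CN/\kappa$ columns, and $\|\mathbf F\|^2\le\kappa^6$. The choice $x_{A,\Pi}=\sqrt{\omega_A}\,\mathbf X_{A,\Pi}v_\Pi$ gives $y(v)=\mathbf Fx$ with $\mathbb E\|x\|^2\le C\|v\|^2$. Put
$$\mathbf W=\mathbf I-(\mathbf I-\kappa^{-6}\mathbf F\mathbf F^\top)^k,\qquad k=\lceil\kappa^7\rceil .$$
Then $0\preceq\mathbf W\preceq\mathbf I$ and $\operatorname{rank}\mathbf W\le\operatorname{rank}\mathbf F$. Since $t(1-t)^{2k}\le1/k$ on $[0,1]$, we have $\|(\mathbf I-\mathbf W)\mathbf F\|^2\le\kappa^{-1}$. This proves (3.4).

*Cost.* For a block of one variable, (F1) and (F2) provide the weights and the products with $\mathbf D_{j,\Sigma}$ and its transpose. For any other block $m_j\le\min(N,\kappa^2\Delta)$, so drawing its points and forming its matrices explicitly is fast. In both cases a product costs at most $C\kappa^2\Delta\max(m_j,|\Sigma|)$.

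To apply a Kronecker product, apply first the factors that reduce the dimension. No intermediate array is then larger than both the input and the output, which have at most $\kappa N$ entries. Hence $y|_V$, $\mathbf B$, $\mathbf F$ and $\mathbf W$ are fast.

Finally, suppose that the $\rho^i$ are given Gauss rules with at most $N$ nodes. For a block of one variable, tabulate $\sigma_j$ by (F2). For another block, draw $\beta$ first and tabulate its at most $\log_2N$ nonconstant factors. Thus the draws are fast without the convention of Section 2.3. ∎

### 3.3. Subsampling at a rate close to one

Fix $0<\theta\le1/3$. Let $\mathbf Y$ have $K$ rows, with squared norms $a_i$. Multiply $\mathbf Y$ by $\lceil\log^2K\rceil$ Gaussian vectors, average the squared entries and rescale. By chi-square concentration, outside a negligible event this gives numbers $\tilde a_i$ with $a_i\le\tilde a_i\le(1+\theta)a_i$.

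To *sample $\mathbf Y$ at rate $\lambda$*, select each row independently with probability $\pi_i=\min(1,\lambda\tilde a_i)$. Let $\mathbf S$ be diagonal, with entry $1/\pi_i$ at selected rows and zero elsewhere. The expected number of selected rows is at most $(1+\theta)\lambda\|\mathbf Y\|_F^2$. Also $\mathbb E\,\mathbf Y^\top\mathbf S=\mathbf Y^\top$, and summing variances gives
$$\mathbb E\|\mathbf Y^\top(\mathbf S-\mathbf I)u\|^2\le\frac{\|u\|^2}\lambda,\qquad\mathbb E\|\mathbf Y^\top(\mathbf S-\mathbf I)\mathbf Y\|_F^2\le\frac{\|\mathbf Y\|_F^2}\lambda.\tag{3.6}$$

**Lemma 3.6.** *Let $\eta>0$, and let $0\preceq\mathbf W\preceq\mathbf I$ be a $K\times K$ matrix. There is a random linear map $y\mapsto\hat y$ that reads $M_0$ entries of $y$, chosen independently of $y$, such that*
$$\mathbb E_*M_0\le(1+\eta)\operatorname{tr}\mathbf W,\qquad\mathbb E_*\|y-\hat y\|^2\le C_\eta\|(\mathbf I-\mathbf W)y\|^2+K^{-1}\|y\|^2.$$
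*The exceptional events are negligible. Constructing or applying the map takes $\exp(C_\eta(\log\log K)^2)$ vector operations and products with $\mathbf W$.*

*Proof.* We update a matrix $0\preceq\mathbf W\preceq\mathbf I$ and a known vector $z$, which estimates $(\mathbf I-\mathbf W)y$. The error is
$$u=(\mathbf I-\mathbf W)y-z,\qquad\text{so that}\qquad y-z=\mathbf Wy+u .$$
Initially $z=0$. Each step samples the current $\mathbf W$, which makes $\mathbf S(y-z)$ available. Put $\mu=\lceil\log^2K\rceil$.

*Slow steps.* Sample at rate $\theta$ and set $\mathbf G=\mathbf I-\mathbf W+\theta\mathbf W\mathbf S\mathbf W$. By (F3) with $a=1$, the spectrum of $\mathbf G$ lies in $[0,\mu]$ outside a negligible event. Define the polynomials
$$p(x)=(1-x)^2(1-x/\mu)^\mu,\qquad r(x)=(1-p(x))/x .$$
On $[0,\mu]$ we have $0\le p(x)\le(1-x)^2e^{-x}\le1$. On $[0,1]$ we have $p(x)\ge1-3x$. Hence $0\le r\le3$ on $[0,\mu]$. Set
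$$\mathbf W'=p(\mathbf G),\qquad z'=r(\mathbf G)\big(z+\theta\mathbf W\mathbf S(y-z)\big).$$
Substitution gives $u'=r(\mathbf G)(u-\theta\mathbf W\mathbf Su)$. By (3.6), the mean square error grows by at most a factor $18$.

Next, $\operatorname{tr}\mathbf W'\le\|\mathbf I-\mathbf G\|_F^2$. With sums over the eigenvalues $w$ of $\mathbf W$, (3.6) gives
$$\mathbb E\|\mathbf I-\mathbf G\|_F^2\le\sum_w w^2\big((1-\theta w)^2+\theta\big)\le(1-\theta+\theta^2)\operatorname{tr}\mathbf W .$$
The last step uses that $w(1-\theta w)^2$ increases on $[0,1]$.

Let $\tau$ be the initial trace. Since $\|\mathbf W\|_F^2\le\operatorname{tr}\mathbf W$, the slow steps together read on average at most
$$(1+\theta)\theta\tau\sum_{l\ge0}(1-\theta+\theta^2)^l=\frac{1+\theta}{1-\theta}\,\tau$$
entries. We perform a fixed number of them, depending only on $\theta$, after which $\mathbb E_*\operatorname{tr}\mathbf W\le\theta\tau/16$.

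*Rapid steps.* For $l=0,1,\dots$, sample at rate $\lambda_l=16^{(3/2)^l}$. Set $k=2^l$ and $\mathbf G=\mathbf W(\mathbf S-\mathbf I)\mathbf W$. By (F3), the spectrum of $\mathbf G$ lies in $[-1,\mu]$ outside a negligible event. Now take
$$r(x)=(1-x/\mu)^\mu(1-x^2/\mu^2)^{k\mu^2},\qquad p(x)=1-(1+x)r(x).$$
On $[-1,\mu]$ we have $0\le r(x)\le e^{-x-kx^2}\le e^{1/(4k)}$, and therefore $0\le p\le1$. Also $p(x)\le2kx^2$. This is clear for $|x|\ge1$, and for $|x|\le1$ it follows from Bernoulli's inequality $r(x)\ge(1-x)(1-kx^2)_+$. Set
$$\mathbf W'=p(\mathbf G),\qquad z'=r(\mathbf G)\big((\mathbf I+\mathbf W)z+\mathbf W\mathbf S(y-z)\big).$$
The vector in parentheses equals $(\mathbf I+\mathbf G)y-u+\mathbf W(\mathbf S-\mathbf I)u$. Hence
$$u'=r(\mathbf G)\big(u-\mathbf W(\mathbf S-\mathbf I)u\big).$$
The mean square error grows by at most $e^{2^{-l-1}}(1+1/\lambda_l)$, and the product of these factors converges.

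Let $t_l$ be the value of $\mathbb E_*\operatorname{tr}\mathbf W$ before step $l$. By (3.6), $t_{l+1}\le2^{l+1}t_l/\lambda_l$. Since $\lambda_l\ge4^{l+2}$,
$$\lambda_{l+1}t_{l+1}\le\tfrac12\lambda_lt_l,\qquad\lambda_0t_0\le\theta\tau .$$
So the rapid steps read on average at most $4\theta\tau$ entries. Stop when $\lambda_l\ge K^2$, which happens after $O(\log\log K)$ steps. Then $t_l\le1/K$. Return $\hat y=z$. Since $y-z=u+\mathbf Wy$ and $\|\mathbf W\|^2\le\operatorname{tr}\mathbf W$, and in fact $t_l\le\theta/K$, the error bound follows. A sufficiently small $\theta=\theta(\eta)$ gives the bound on $M_0$.

All the polynomials have degree $(\log K)^{O(1)}$. A product with $\mathbf W'$ therefore takes $(\log K)^{O(1)}$ products with the preceding $\mathbf W$. Multiplying over the steps gives the stated cost. ∎

### 3.4. Convergence analysis

*Proof of Theorem 3.1.* Put $\eta=(c-1)/6$. Write $f=v+h$ with $v=Pf$.

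*Step 1: a first approximation.* Take a quadrature from Proposition 3.5 and apply Lemma 3.6 to its matrix $\mathbf W$. Independently, sample $\mathbf B$ at a constant rate, small enough that on average at most $\eta N$ rows are selected. With $y=y(f)$, define
$$Zf=\mathbf B^\top\big(\hat y+\mathbf S(y-\hat y)\big)=\mathbf B^\top y+\mathbf B^\top(\mathbf S-\mathbf I)(y-\hat y).$$
This map is fast and uses on average at most $(1+2\eta)N+CN/\kappa$ values of $f$. By (3.2)–(3.4), (3.6) and Lemma 3.6,
$$\mathbb E_*\|Zf-v\|^2\le C\|h\|^2+C\kappa^{-1}\|v\|^2.\tag{3.7}$$
Thus the fast matrix $\mathbf E=\mathbf I-Z|_V$ satisfies
$$\mathbb E_*\|\mathbf Ex\|^2\le C\kappa^{-1}\|x\|^2\quad\text{for each fixed }x\in V.\tag{3.8}$$
Summing over a basis and using Markov's inequality gives $\|\mathbf E\|\le N$ outside an event of probability $C/N$. We add this event to the exceptions.

*Step 2: an accurate auxiliary estimator.* Take $3s$ further independent quadratures $(y_t,\mathbf B_t)$. Starting from $q_0=0$, put
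$$q_t=q_{t-1}+\mathbf B_t^\top y_t(g-q_{t-1}),\qquad Ug=q_{3s}.$$
Iterating (3.3) gives
$$\mathbb E_*\|Ug-Pg\|^2\le\|g-Pg\|^2+N^{-3}\|Pg\|^2.\tag{3.9}$$
Write $Ug=\mathbf C^\top y'(g)$, where $y'$ stacks the vectors $y_t$. The block of $\mathbf C^\top$ belonging to $t$ is $\mathbf B_t^\top$ followed by the maps $\mathbf I-\mathbf B_{t'}^\top y_{t'}$ with $t'>t$. These maps are independent, and by (3.3) they do not increase the mean square norm of a fixed vector. Hence $\mathbf C$ is fast, $\mathbb E_*\|\mathbf C\|_F^2\le CN$, and $\mathbb E_*\|y'(g)\|^2\le C\|g\|^2$. We never compute $Uf$ itself.

*Step 3: correction with $o(N)$ samples.* Put $p_0=0$. For $k=0,\dots,6s-1$, take a new independent copy of $U$, sample $\mathbf C\mathbf E^\top$ at rate $\sqrt\kappa$, and set
$$p_{k+1}=Zf+\mathbf Ep_k+\mathbf E\mathbf C^\top\mathbf S\,y'(f-p_k).$$
Apply (3.8) to the columns of $\mathbf C^\top$, which are independent of $\mathbf E$. This gives $\mathbb E_*\|\mathbf E\mathbf C^\top\|_F^2\le CN/\kappa$. Each step therefore uses on average at most $CN/\sqrt\kappa$ new values of $f$.

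Since $Zf=v-\mathbf Ev+Zh$, the errors $e_k=v-p_k$ satisfy
$$e_{k+1}=-Zh-\mathbf EUh+\mathbf E(e_k-Ue_k)-\mathbf E\mathbf C^\top(\mathbf S-\mathbf I)y'(e_k+h).$$
We bound the four terms in mean square.

* The first is at most $C\|h\|^2$, by (3.7).
* The second is at most $C\|h\|^2$, by (3.8), (3.9) and the independence of $Uh$ and $\mathbf E$.
* The third is at most $N^{-1}\mathbb E_*\|e_k\|^2$, by (3.9), the independence of $U$ and $e_k$, and $\|\mathbf E\|\le N$.
* The fourth is at most $C\kappa^{-1/2}(\mathbb E_*\|e_k\|^2+\|h\|^2)$, by (3.6).

Consequently $\mathbb E_*\|e_{k+1}\|^2\le C\|h\|^2+\kappa^{-1/3}\mathbb E_*\|e_k\|^2$. The fast linear map $Rf=p_{6s}$ thus satisfies
$$\mathbb E_*\|Rf-v\|^2\le C\|h\|^2+N^{-2}\|v\|^2.\tag{3.10}$$
Its sample points do not depend on $f$, and their number $M$ satisfies $\mathbb E_*M\le(1+3\eta)N=(1+c)N/2$.

*Step 4: arbitrary accuracy from the same samples.* Let $\mathbf E_1=\mathbf I-R|_V$. By (3.10), $\mathbb E_*\|\mathbf E_1\|_F^2\le1/N$. So $\|\mathbf E_1\|\le1/2$ outside a further event of probability $4/N$. Define $R_\delta=\sum_{j<k}\mathbf E_1^jR$, where $k$ is the least integer with $2\cdot4^{-k}\le\delta^2$. Then
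$$v-R_\delta f=\mathbf E_1^kv-\sum_{j<k}\mathbf E_1^jRh,\qquad\|v-R_\delta f\|^2\le\delta^2\|f\|^2+8\|Rh\|^2 .$$
Together with (3.10), this gives (3.1). Products with $\mathbf E_1$ are fast and need no values of $f$.

*Step 5: the sample budget.* By Markov's inequality, the construction succeeds with $M\le cN$ with probability at least $(c-1)/(4c)$. Before evaluating $f$, repeat the construction up to $\lceil\log^2N\rceil$ times and keep the first completed outcome with $M\le cN$. This conditioning multiplies the expectations and failure probabilities above by at most $4c/(c-1)$. The event that no outcome is kept is negligible, and on it we return zero.

The total cost is $\kappa^{O(1)}\Delta N\log(1/\delta)$, with an absolute exponent. Taking $s$ to be a sufficiently large multiple of $1/\epsilon$ finishes the proof. ∎

**Remark 3.7.** Apply the theorem to the tensor Gauss rule $\nu$ of a measure $\rho$. Then all samples are Gauss points. For every $p\in V$,
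$$\|f-R_\delta f\|_{L^2(\rho)}\le2\|f-p\|_\infty+\|f-R_\delta f\|_{L^2(\nu)},$$
where the supremum is over the convex hull of the support of $\rho$. So (3.1) bounds the $L^2(\rho)$ error by the best uniform error, as in [22, Theorem 3.4], up to a term of order $\delta\|f\|_\infty$.

## 4. Deterministic thinning of the Gauss grid

We now return to the weighted problem of [22]. Let $q=n+1$, and suppose that each $\rho^i$ has a $q$-point Gauss rule. For a subset of the tensor grid, let $\widehat{\mathbf D}=(\sqrt{w_j}\,\psi_\alpha(z_j))$ be the design matrix with the unchanged Gauss weights. It is a submatrix of an orthogonal matrix, so $\|\widehat{\mathbf D}\|\le1$.

**Theorem 4.1.** *Let $1\le m\le q$ be an integer. In $O(q^4)$ operations, the nodes of each univariate rule can be numbered $0,\dots,n$, in a way that depends only on that rule and on $m$, with the following property. For every $d$ and every lower set $\Lambda\subset\{0,\dots,n\}^d$, the grid points with numbers in $\Lambda+\{0,\dots,2m-1\}^d$ give*
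$$\sigma_{\min}(\widehat{\mathbf D})\ge e^{-3dq/m}.$$
*In particular, let $1<c\le2$ and $n+1\ge2d^2/\log c$. For the total degree space of degree $n$, one obtains at most $cN$ points with*
$$\operatorname{cond}(\widehat{\mathbf D})\le\exp(12d^3/\log c).$$

*Proof. One variable.* Put $\gamma=\frac m{2q}e^{-2q/m}$. We construct a numbering such that, for all $k\le q$,
$$\sum_{j<\min(k+m,q)}w_jp(z_j)^2\ge\gamma\|p\|^2\qquad(\deg p<k).\tag{4.1}$$
Let $\mathbf P_k$ project $\mathbb R^q$ onto the orthogonal complement of the vectors $(\sqrt{w_j}p(z_j))_j$ with $\deg p<q-k$. These projectors increase with $k$ and have rank $k$. Put $b_t=\frac m{2q}(1+2/m)^{-t}$.

We build nested sets $Y_t$ of $t$ nodes, $0\le t\le q-m$, such that the principal submatrix $\mathbf K$ of $\mathbf P_{t+m}$ on $Y_t$ satisfies
$$\mathbf K\succ b_t\mathbf I,\qquad b_t(q+\Phi_t)\le m/2,\qquad\text{where }\Phi_t=\operatorname{tr}(\mathbf K-b_t\mathbf I)^{-1}.\tag{4.2}$$
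The empty set qualifies. Given $Y_t$ with $t<q-m$, put $b=b_{t+1}$ and $\Psi_r=\operatorname{tr}(\mathbf K-b\mathbf I)^{-r}$. Since $b_t-b=2b/m$,
$$\Psi_1+2b\Psi_2/m\le\Phi_t .$$
For $j\notin Y_t$, let $k_j$ be column $j$ of $\mathbf P_{t+m}$ restricted to $Y_t$. Define
$$s_j=(\mathbf P_{t+m})_{jj}-b-k_j^\top(\mathbf K-b\mathbf I)^{-1}k_j,\qquad r_j=1+\|(\mathbf K-b\mathbf I)^{-1}k_j\|^2 .$$
If $s_j>0$, adding $j$ keeps the submatrix above $b\mathbf I$ and raises $\Psi_1$ by $r_j/s_j$, by the Schur complement formula. Since $\mathbf P_{t+m}$ is a projector, $\sum_{j\notin Y_t}k_jk_j^\top=\mathbf K-\mathbf K^2$. It follows that
$$\sum_js_j=m-b(q-2t)-b(1-b)\Psi_1\ge m/2,\qquad\sum_jr_j\le q+\Psi_1+b\Psi_2 .$$
Hence some $j$ has $s_j>0$ and $r_j/s_j\le\frac2m(q+\Psi_1+b\Psi_2)$. Add this node. Passing from $\mathbf P_{t+m}$ to $\mathbf P_{t+m+1}$ can only increase the submatrix. So $q+\Phi_{t+1}\le(1+2/m)(q+\Phi_t)$, which restores (4.2). Each step costs $O(q^3)$ operations.

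Number the nodes so that $Y_t$ consists of the last $t$. By (4.2), a vector in the kernel of $\mathbf P_{t+m}$ has at most a fraction $1-b_t$ of its squared norm on $Y_t$. Taking $t=q-m-k$ proves (4.1) for $k\le q-m$. For larger $k$, the sum in (4.1) is the whole Gauss rule.

*Several variables.* For $r\ge1$, let $J^i_r$ be the weighted least squares projector in variable $i$ onto the degrees below $\min(rm,q)$, using the first $\min((r+1)m,q)$ nodes. Put $J^i_0=0$. By (4.1), $\|J_r^i\|\le\gamma^{-1/2}$ in the norm of the Gauss rule. Consider
$$J=\sum_{r\ge\mathbf 1:\ m(r-\mathbf 1)\in\Lambda}\ \bigotimes_{i=1}^d\big(J^i_{r_i}-J^i_{r_i-1}\big).$$
For $\alpha\in\Lambda$, a term annihilates $\psi_\alpha$ unless $r_i\le\lfloor\alpha_i/m\rfloor+1$ for all $i$. All these terms occur in the sum, and they telescope to give $J\psi_\alpha=\psi_\alpha$.

The operator $J$ reads only the selected points, so it is a left inverse of $\widehat{\mathbf D}$. Its norm is at most $(2\lceil q/m\rceil\gamma^{-1/2})^d\le e^{3dq/m}$.

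For total degree, take $m=\lfloor q\log c/(2d^2)\rfloor\ge q\log c/(4d^2)$. The selected numbers satisfy $|j|_1\le n+(2m-1)d$. There are at most $\binom{n+2md}d\le Ne^{2md^2/q}\le cN$ of them. ∎

For these points, the least squares solution satisfies
$$\|f-p_n\|\le(1+\sigma_{\min}^{-1})\inf_{p\in V}\|f-p\|_\infty$$
for all bounded measurable $f$ at once. Indeed, the solution operator reproduces $V$, and the weights sum to at most one.

In the total degree case the full grid has at most $d!\,N$ points. Once the numberings are known, (F1), (F2) and conjugate gradients solve the problem to accuracy $\delta$ in $O_{c,d}(N\log^3N\log(1/\delta))$ operations.

## 5. Conclusion

For total degree and hyperbolic cross spaces with product measures, every oversampling rate $c>1$ permits near-best randomized approximation in $O(dN^{1+\epsilon})$ operations per digit, uniformly in the dimension and the measure. In fixed dimension and for large total degree, the same rates are reached by a deterministic, uniformly conditioned subset of the Gauss grid.

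The results are asymptotic. The constants grow rapidly as $c\to1$ or $\epsilon\to0$, rounding errors are not analyzed, and no numerical experiments are reported. The guarantee of Theorem 3.1 holds for each $f$ separately, and its reconstruction need not be the least squares fit on the selected points. Almost linear cost for arbitrary lower sets in unbounded dimension is not proved here.
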